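# Angluin Learning without Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^{co}$ algorithm of Barlocco and Kupke learns the $n$-state minimal representation of a $k$-branching coalgebra with $O(kmn^2)$ queries, where $m$ bounds the number of distinct subformulas of a counterexample. For finite automata the dependence on $m$ can be made logarithmic. We show that this is impossible for Markov chains with the usual negation-free probabilistic modal logic over infinitely many propositional variables. For $k=O(\log m)$ and $C\log^2m\le n\le m$, with $C$ a constant, every deterministic learner needs $\Omega(mn/\log^6m)$ queries. This is tight up to a polylogarithmic factor. Randomisation helps: an expected $O(kn^2+n\sqrt{kmn})$ queries suffice for every expressive logic with modalities of bounded arity. Randomised learners still need $\Omega(m^{1/3}/\log m)$ queries on Markov chains with $n=O(\log^2m)$, whereas $O(\log^5m)$ queries suffice for the same chains once negation is added.

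**Keywords:** automata learning, coalgebra, modal logic, query complexity

## 1 Introduction

A modal logic is expressive if it separates all states that behave differently. For Markov chains, a well-known theorem says that expressivity does not require negation [8].

Expressivity is also all that is required for learning. Barlocco and Kupke [5] generalise Angluin's algorithm [2] to coalgebras by using formulas as tests and counterexamples, and they apply their $L^{co}$ algorithm to Markov chains with the negation-free logic. It asks $O(kmn^2)$ queries [5, Prop. 1], where $k$ is the branching degree, $n$ the size of the minimal representation and $m$ the size of the counterexamples.

For automata, Rivest and Schapire [15] reduced this to $O(kn^2+n\log m)$ by a binary search through the counterexample. In this paper we show that their improvement does not extend to Markov chains without negation.

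### 1.1 What we prove

For every expressive logic with modalities of bounded arity, we improve the bound of [5] to $O(kn^2+kmn)$, and with randomisation to $O(kn^2+n\sqrt{kmn})$ (Theorem 1). Our main result, Theorem 2, limits further improvement. It concerns $O(\log m)$-branching Markov chains and the negation-free logic of [5, Examples 3 and 5], with infinitely many propositional variables.

- Deterministic learners need $\Omega(mn/\log^6m)$ queries when $C\log^2m\le n\le m$. In this range the deterministic complexity is therefore $mn$, up to a polylogarithmic factor.
- Randomised learners need $\Omega(m^{1/3}/\log m)$ queries already when $n=O(\log^2m)$.

The learner may compute without limit, ask about formulas of any size and make arbitrary conjectures. As in [5], the size of a formula is its number of distinct subformulas. With all Boolean connectives available, the dependence on $m$ is at most logarithmic.

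### 1.2 Means of proof

We first study a game on a monotone circuit whose output is true: find a true input by inspecting gates. We construct circuits for which this is hard. We then encode an arbitrary monotone circuit in a Markov chain with a very small quotient. Each gate is expressed by a formula. Conversely, *every* formula expresses little more than a conjunction of clauses with two gates each. The learner thus cannot form the large disjunctions that a binary search would need.

### 1.3 Related Work

The bound $O(kn^2+n\log m)$ is also attained by $L^\#$ [18, 19], and the binary search extends to automata with monadic side-effects [12]. Lower bounds for DFAs and Mealy machines appear in [4, 13]. The categorical version of $L^{co}$ [6] still adds entire subformula closed collections to its tables. We know of no published lower bound for the setting of [5, 6]. Trace-based learning of probabilistic systems [17] uses different queries.

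Our randomised learner applies Aldous's local search [1] to a debugging problem in the style of Shapiro [16]. Our circuit game resembles the Raz–McKenzie pebble game, for which nearly linear lower bounds are known [7, 14]. In that game, however, answers need not agree with the evaluation of a circuit, and a query concerns a single vertex. Our adversary uses expanders at all scales, an idea of Erdős, Graham and Szemerédi [9], and the online matching argument of Feldman, Friedman and Pippenger [10, 11].

## 2 Preliminaries

### 2.1 Coalgebra & Modal Logic

We follow [5]. In particular, $T$ is a finitary set functor that preserves inclusions and intersections, and $\mathrm{Base}(t)$ is the least set $Y$ with $t\in TY$. A coalgebra $(X,\gamma)$ is *$k$-branching*, for $k\ge1$, if $\#\mathrm{Base}(\gamma(y))\le k$ for all $y$. A *language* is generated by modalities, interpreted by predicate liftings, and some of the connectives $\top,\wedge,\neg$.

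*Markov chains* are the coalgebras for $\mathcal P\mathsf{At}\times\mathcal D_\omega$. Each state has a *label*, which is a subset of $\mathsf{At}$, and a finitely supported distribution of successors. Throughout, $\mathsf{At}$ is countably infinite. The language $\mathcal L$ is
$$\varphi::=\top\mid p\mid\varphi\wedge\varphi\mid L_q\varphi\qquad(p\in\mathsf{At},\ q\in[0,1]),$$
where $L_q\varphi$ says that the next state satisfies $\varphi$ with probability at least $q$.

### 2.2 Queries

The teacher holds a pointed coalgebra $(X,\gamma,x)$ that is behaviourally equivalent to one with at most $n$ states. There are three kinds of query:

- A *logical query* asks whether $y\models\varphi$.
- A *transition query* asks for $\gamma(y)$. For Markov chains the answer includes the entire label of $y$.
- A *conjecture* is a finite pointed coalgebra. It is accepted if it is equivalent to the target. Otherwise the teacher returns a formula that distinguishes the two points.

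Transition queries are implicit in [5], where they are needed to close tables and form conjectures.

The *$m$-cost* of a run is the number of queries asked until a conjecture is accepted or a counterexample of size greater than $m$ is returned. This expresses the usual convention that bounds refer to the counterexamples seen so far [3].

### 2.3 Circuits

A *circuit* is an acyclic system of *gates*. Each gate $g$ is either an input or has four arguments $g_1,\dots,g_4$, not necessarily distinct, and computes $(g_1\wedge g_2)\vee(g_3\wedge g_4)$. This covers binary conjunction and disjunction. One gate is the output.

A *clause* is a set of at most two gates, read as a disjunction. An *input clause* consists of a single input. A *$j$-CNF* is a set of clauses of size at most $j$, read as a conjunction. We write $1$, $0$ and $g$ for the 1-CNFs $\emptyset$, $\{\emptyset\}$ and $\{\{g\}\}$.

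## 3 Improving the $L^{co}$ algorithm

### 3.1 Description of the algorithm

We keep a set $S\subseteq X$ and a set $\Sigma$ of tests, initially $\{x\}$ and $\emptyset$. Let $Y$ consist of $S$ and the successors of its elements. As in [5], while some $y\in Y$ agrees on $\Sigma$ with no element of $S$, we add $y$ to $S$. Afterwards each $y\in Y$ agrees with exactly one $\pi(y)\in S$. We conjecture $(S,\delta,x)$, where $\delta(s)=T\pi(\gamma(s))$.

Unlike [5], we do not keep $\Sigma$ closed under subformulas. From a counterexample we extract a single *splitter*: a formula on which $y$ and $\pi(y)$ disagree for some $y\in Y$. We add it to $\Sigma$ and repeat.

### 3.2 Correctness & complexity

**Theorem 1.** *Fix an expressive language whose modalities have bounded arity. There are learners for $k$-branching targets that make at most $n$ conjectures and have, for all $m\ge2$, an $m$-cost of*

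1. *$O(kn^2+kmn)$, deterministically;*
2. *$O(kn^2+n\sqrt{kmn})$, in expectation;*
3. *$O(kn^2+n^2\log m)$, deterministically, if the language has $\wedge$ and $\neg$.*

The third item is a routine binary search, included for comparison.

*Proof.* The elements of $S$ are reachable and pairwise inequivalent, so $\#S\le n$. Each splitter makes $S$ grow. Hence there are at most $n$ conjectures, and maintaining the table costs $O(kn^2)$ queries. It remains to extract a splitter from a counterexample $\varphi$.

Let $V$ be the set of pairs $(s,\psi)$ with $s\in S$ and $\psi$ a subformula of $\varphi$. Call a pair *faulty* if $(X,\gamma,s)$ and $(S,\delta,s)$ disagree on $\psi$. One query tests this, and $(x,\varphi)$ is faulty. By Lemma 1 below, $O(k)$ queries lead from a faulty pair to a splitter or to a faulty pair with a proper subformula. Descending from $(x,\varphi)$ proves item 1.

For item 2, order $V$ linearly so that subformulas come first. Test $r=\lceil\sqrt{k\cdot\#V}\rceil$ independent uniform pairs, where $k\ge1$ bounds the branching seen so far. Descend from the earliest faulty pair known. At least $j$ faulty pairs precede it with probability at most $(1-j/\#V)^r$. Summing over $j$, the descent has expected length at most $1+\#V/r$. The expected cost is $O(k+\sqrt{kmn})$.

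For item 3, list the subformulas as $\psi_1,\psi_2,\dots$, smaller ones first. A single conjunction of these formulas and their negations tests whether any of $(s,\psi_1),\dots,(s,\psi_i)$ is faulty. So $O(n\log m)$ queries find a faulty pair of least index, and Lemma 1 then yields a splitter. ∎

**Lemma 1.** *From a faulty pair $(s,\psi)$, $O(k)$ queries find a splitter or a faulty pair $(s',\psi')$ with $\psi'$ an immediate subformula of $\psi$.*

*Proof.* The Boolean cases are immediate. Let $\psi=\heartsuit(\psi_1,\dots,\psi_a)$ and $B=\mathrm{Base}(\gamma(s))$. Query each $\psi_i$ at $y$ and $\pi(y)$ for all $y\in B$. If we find neither a splitter nor a faulty pair, then
$$[\![\psi_i]\!]_{(X,\gamma)}\cap B=\pi^{-1}[\![\psi_i]\!]_{(S,\delta)}\cap B\qquad\text{for all } i.$$
Naturality of $[\![\heartsuit]\!]$ along $B\subseteq X$ and $\pi:B\to S$ then shows that $(s,\psi)$ is not faulty, a contradiction. ∎

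## 4 The lower bounds

### 4.1 From circuits to Markov chains

Take $t$ disjoint *copies* of a circuit with $N$ gates. Choose a set $I\supseteq\{1,2,3,4\}$ of size $O(\log(tN))$. For all gates $g$ and $1\le i\le4$, choose distinct *codes* $\kappa(g,i)\subseteq I$ of a common size $h$, with $\kappa(g,i)\cap\{1,2,3,4\}=\{i\}$.

Take a complete binary tree of height $d$ with root $x$, and fix $t$ disjoint subtrees of equal height. A node lies *above* itself and its descendants. A *secret* consists of an assignment to all inputs and, for each copy $\iota$, a leaf $z_\iota$ of the $\iota$-th subtree.

The chain has point $x$ and the following states:

- two absorbing states $\mathsf{top}$ and $\mathsf{bot}$;
- in *layer $j$*, for $0\le j\le d$, the tree nodes of height $j$, states $c^j_a$ for $a\in I$, and a state $e^j$;
- in the *check layer*, states $r_{i,a}$ and $f_i$ for $0\le i\le4$ and $a\in I$, and states $\tau_1,\tau_2$.

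We specify transitions by linear forms in the states. Put
$$o_i=2\sum_{j\in\{1,2,3,4\}\setminus\{i\}}c^d_j,\qquad b=5h\cdot\mathsf{top}+\#I\cdot(f_0+\dots+f_4).$$

| State | Form |
|---|---|
| inner tree node | sum of its two children |
| $c^j_a$, $j\ge1$ | $c^{j-1}_a$ |
| $e^j$, $j\ge1$ | $e^{j-1}$ |
| $r_{0,a}$ and $f_0$ | $7\,\mathsf{top}$ |
| $r_{i,a}$, $i\ge1$ | $c^d_a+o_i$ |
| $f_i$, $i\ge1$ | $o_i+7e^d$ |
| $\tau_1$ | $x+2c^d_3+2c^d_4+7e^d$ |
| $\tau_2$ | $x+2c^d_1+2c^d_2+7e^d$ |
| leaf | $b+\tau_1+\tau_2$ |
| $e^0$ | $b$ |
| $c^0_a$ | $r_{0,a}+\sum_{i=0}^4\sum_{a'\in I}r_{i,a'}$ |

Let $Z$ be an integer exceeding the sum of the coefficients of each form. The transition probabilities are the coefficients divided by $Z$, and the remaining probability goes to $\mathsf{bot}$.

The label of $\mathsf{top}$ is $\mathsf{At}$. Elsewhere only variables $p_{g,i}$ hold, as follows.

- If $g$ is an input of copy $\iota$, then $p_{g,i}$ holds at $c^0_a$ for $a\in\kappa(g,i)$. It also holds at $z_\iota$ if $g$ is true.
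- Otherwise we call $p_{g,i}$ a *certificate*. It holds at $\tau_1,\tau_2,f_1,\dots,f_4$, at $r_{0,a}$ for $a\in\kappa(g,i)$, and at $r_{j,a}$ for $1\le j\le4$ and $a\in\kappa(g_j,j)$.

Informally, the value of a gate travels up the tree while its code travels along the states $c^j_a$. The check layer issues the code of $g$ only when it receives the codes of the four arguments of $g$.

Only the labels of the leaves depend on the secret. The chain is $O(\#I)$-branching. Tree nodes of equal height that lie above no $z_\iota$ are equivalent, so there are $O(d(t+\#I))$ states up to equivalence.

### 4.2 The main theorem

We prove the theorem from four lemmas, which follow in Sections 4.3 and 4.4.

**Theorem 2.** *There is a constant $C$ such that the following holds for the language $\mathcal L$ and all sufficiently large $m$.*

1. *Let $C\log^2m\le n\le m$. For every deterministic learner there are a finite $(C\log m)$-branching Markov chain with at most $n$ states up to equivalence, and a teacher for it, such that the $m$-cost is $\Omega(mn/\log^6m)$.*
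2. *For every randomised learner there are such a chain with $n\le C\log^2m$, and a teacher for it, such that the $m$-cost is $\Omega(m^{1/3}/\log m)$ with probability at least $1/2$.*

*Both bounds hold even if the learner knows all states and transition probabilities in advance.*

*Proof.* We use the chains above and the following facts.

- A logical query amounts to a 2-CNF $F$. It depends on $z_\iota$ only if $F$ is true and contains an input clause of copy $\iota$. Each gate $g$ is expressed at $x$ by a formula $\varphi_g$ of size $O(Nd)$ (Lemma 2).
- For any conjecture, the values of five suitable gates of any one copy reveal a true input or a counterexample $\varphi_g$ (Lemma 3).
- There are circuits in which true inputs are hard to find deterministically (Lemma 4), and others in which they are hard to find with randomisation (Lemma 5).

*Item 1.* Take $t$ copies of the circuit of Lemma 4. Each has its own strategy, which can give $Q=\Theta(2^J)$ answers $0$. Give each of the $t$ subtrees more than $tQ$ leaves, with $d=O(\log(tQ))$.

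A copy is *open* while its strategy has answered $0$ at most $Q-5$ times. After a query of the learner that exceeds this limit, we *close* the copy. This means fixing a consistent assignment with true output, and a leaf $z_\iota$ that has received no transition query. We answer the learner as follows.

A transition query is answered as if the state were not the secret leaf of an open copy.

For a logical query, substitute the values of closed copies into $F$ and go through the remaining clauses. Each has at most two parts, one for each open copy that it meets. If some strategy would answer $1$ to its part, present that part and move on. Otherwise present all parts, obtain at most two zeros, and answer *No*. If all clauses are true, then $F$ contains no input clause of an open copy, so the answer is determined.

For a conjecture, choose an open copy and present the gates of Lemma 3 one at a time. Inputs are answered $0$, so we obtain a counterexample $\varphi_g$.

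Each query produces at most five zeros. Hence some copy stays open during the first $t(Q-5)/5$ queries. Afterwards we close all copies, which gives a secret for which every answer was correct.

Finally, put $\lambda=\log m$. Choose $2^J=\Theta(m/\lambda^5)$ and $t=\Theta(n/\lambda)$ with small implied constants. Then $d$ and $\#I$ are $O(\lambda)$. The counterexamples have size $O(J^42^Jd)\le m$. For large $C$ there are $O(\lambda(t+\lambda))\le n$ states up to equivalence. The cost is $\Omega(tQ)=\Omega(mn/\lambda^6)$.

*Item 2.* Put $t=1$, $d=\ell$ and $Q=\lfloor2^\ell/22\rfloor$. Take the circuit and random assignment of Lemma 5 with $r=5Q$, and an independent uniform leaf $z_1$ of the whole tree. The teacher returns the first counterexample supplied by Lemma 3. If there is none, it gives any correct reply.

Fix the learner's coins. Simulate its first $Q$ queries by evaluating at most $5Q$ 2-CNFs, answering transition queries as if they missed $z_1$. Stop if a true 2-CNF contains an input clause. This simulation does not use $z_1$. It agrees with the real run unless it stops or makes a transition query at $z_1$. These events have total probability at most $10Q2^{-\ell}+Q2^{-\ell}\le1/2$.

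By averaging, for some fixed secret the learner fails to finish within $Q$ queries, and sees only counterexamples $\varphi_g$, with probability at least $1/2$. These have size $O(\ell^38^\ell)$, so we may take $2^\ell=\Theta(m^{1/3}/\log m)$. Again $d$ and $\#I$ are $O(\log m)$. ∎

### 4.3 Translation Lemmas

We first determine what formulas can say about the secret.

**Lemma 2.** *For every $\psi\in\mathcal L$ and state $s$ there are a 2-CNF $F$ and a set $P$ of copies, both independent of the secret, such that $F$ contains an input clause of each copy in $P$, and*
$$s\models\psi\quad\text{iff}\quad F\text{ is true and }s\text{ lies above }z_\iota\text{ for all }\iota\in P.$$
*Moreover, for every gate $g$ there is a formula $\varphi_g$ of size at most $4N(d+7)$ such that, for all secrets, $x\models\varphi_g$ iff $g$ is true.*

*Proof.* By induction on formulas, $\mathsf{top}$ satisfies every formula, and a formula true at $\mathsf{bot}$ is true everywhere. So either $L_q\chi$ holds everywhere, or it holds at $s$ exactly when the form of $s$, evaluated at the truth values of $\chi$, is at least $\theta=\lceil qZ\rceil\ge1$.

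The states other than tree nodes, $\tau_1$ and $\tau_2$ form a subcoalgebra that is independent of the secret. At these states we can take $F\in\{0,1\}$ and $P=\emptyset$. For the others we prove two stronger claims by simultaneous induction on $\psi$.

**(A)** In each layer $j$, one pair $(F,P)$ serves for all tree nodes. Writing $K=\{a\mid c^j_a\models\psi\}$, it satisfies:

- (A1) If $e^j\models\psi$, then $F=1$.
- (A2) If $e^j\not\models\psi$ and $K\ne\emptyset$, then $K$ is contained in a code and $F$ is a 1-CNF. If moreover $K=\kappa(g,i)$, then $F=g$.

**(B)** Write $R_i=\{a\mid r_{i,a}\models\psi\}$. Say that $\psi$ *passes* if $f_i\not\models\psi$ and $\#R_i=h$ for all $0\le i\le4$.

- (B1) If $f_i\not\models\psi$, then $\#R_i\le h$.
- (B2) There are a 2-CNF $D$ and 1-CNFs $V_1,V_2$ such that $\psi$ has value $D\wedge V_l$ at $\tau_l$.
- (B3) If $\psi$ passes, then $R_0=\kappa(g,i)$ for a non-input gate $g$, and $\psi$ has values $g_1\wedge g_2$ at $\tau_1$ and $g_3\wedge g_4$ at $\tau_2$.

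Both claims are clear for formulas that hold everywhere.

*Claim (A) for variables and conjunctions.* In layer $0$, a variable $p_{g,i}$ for an input $g$ of copy $\iota$ has the pair $(g,\{\iota\})$. In all other cases a variable is false throughout the layer.

For a conjunction, take the unions of the two CNFs and of the two sets of copies. The sets $K$ are intersected. A conjunct true at $e^j$ contributes no clauses, and no code properly contains another. Hence (A1) and (A2) are preserved.

*Claim (A) for $L_q\chi$ in a layer $j\ge1$.* Let $(F,P)$ be the pair of $\chi$ in layer $j-1$. If $\theta=1$, then $K$ and the value at $e^j$ are copied from that layer. We keep $(F,P)$ if some node of layer $j-1$ lies above all $z_\iota$ with $\iota\in P$, and take $(0,\emptyset)$ otherwise. Because the subtrees are fixed, this distinction does not depend on the secret. The second case requires $\#P\ge2$, so it does not arise when $F=1$ or $F=g$.

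If $\theta\ge2$, then $K=\emptyset$ and $e^j\not\models L_q\chi$. We keep $(F,P)$ if $\theta=2$ and $P=\emptyset$, and take $(0,\emptyset)$ otherwise.

*Claim (A) for $L_q\chi$ in layer $0$.* We take $P=\emptyset$. Evaluate the forms at $\chi$ and let $B$ be the value of $b$. By (B1) for $\chi$,
$$B-\sum_i\#R_i=\sum_i\big(h+\#I\cdot[f_i\models\chi]-\#R_i\big)\ge0,$$
with equality iff $\chi$ passes. If $\theta\le B$, the formula holds at $e^0$ and at all leaves, so $F=1$.

If $\theta>B$, it fails at $e^0$. The set $K$ is then nonempty only if $\chi$ passes and $\theta=B+1$. In that case (B3) gives $K=\kappa(g,i)$, and the leaves have value $(g_1\wedge g_2)\vee(g_3\wedge g_4)$, so we take $F=g$. In the remaining cases $K=\emptyset$, and the leaves have value $D\wedge(V_1\vee V_2)$, $D\wedge V_1\wedge V_2$ or $0$. Each is a 2-CNF by distributivity.

*Claim (B).* We show that every formula that is not a conjunction satisfies (B1) and (B2), and is of one of four types:

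- *defective*: some $R_i$ has fewer than $h$ elements;
- *blank*: it holds at $f_0,\dots,f_4,\tau_1,\tau_2$;
- a certificate;
- an *argument $(g,j)$*: it has $R_j=\kappa(g,j)$, fails at $f_j$, has value $g$ at $\tau_{\lceil j/2\rceil}$, and holds at the other $\tau_l$ and at all $f_i$ and $r_{i,a}$ with $i\ne j$.

This is clear for variables and for formulas that hold everywhere. Consider any other $L_q\chi$, and let $K,F$ belong to $\chi$ in layer $d$. The value of $\chi$ at $x$ is $F$.

Suppose $e^d\models\chi$. Then $F=1$, so the values at $\tau_1,\tau_2$ are constants. For $\theta\le7$ the formula is blank. For $\theta>7$ all $R_i$ are empty. In both cases (B1) and (B2) hold.

Suppose $e^d\not\models\chi$, so that $\#K\le h$. If the formula fails at $f_0$, then $R_0=\emptyset$. If it fails at $f_i$ with $i\ge1$, then $o_i<\theta$ and hence $R_i\subseteq K$. This proves (B1).

If $K=\emptyset$, the formula is defective, and its values at $\tau_1,\tau_2$ are both $F$ or both $0$. Otherwise $F$ is a 1-CNF and each of these values is $0$, $F$ or $1$. This proves (B2).

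Finally, let $\emptyset\ne K\subseteq\kappa(g,j)$. Then $o_j=0$, so the formula is defective unless $K=\kappa(g,j)$ and $\theta=1$. In that case $F=g$, and the table of forms shows that the formula is an argument $(g,j)$.

Conjunction preserves (B1) and (B2). For (B3), let $\psi$ pass, and split it into conjuncts that are not conjunctions. None is defective. One fails at $f_0$, and must be a certificate $p_{g,i}$. Since all $R_j$ have size $h$, we get $R_0=\kappa(g,i)$ and $R_j=\kappa(g_j,j)$ for $j\ge1$.

For each $j\ge1$ some conjunct fails at $f_j$, and must be an argument $(g',j)$. Every such argument has $\kappa(g',j)\supseteq R_j$, and therefore $g'=g_j$. All other conjuncts hold at $\tau_1$ and $\tau_2$. This proves (B3).

*The formulas $\varphi_g$.* Write $\Diamond=L_{1/Z}$. Put $\varphi_{g,i}=\Diamond^dp_{g,i}$ for inputs, and otherwise
$$\varphi_{g,i}=\Diamond^dL_{(5h+1)/Z}\big(p_{g,i}\wedge\Diamond\varphi_{g_1,1}\wedge\dots\wedge\Diamond\varphi_{g_4,4}\big).$$
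We claim that in layer $d$ this formula fails at $e^d$ and has $K=\kappa(g,i)$ and $F=g$. Indeed, by induction each $\Diamond\varphi_{g_j,j}$ is an argument $(g_j,j)$, so the conjunction passes, and the computations for (A) apply. Each pair $(g,i)$ of the copy contributes at most $d+7$ subformulas. Take $\varphi_g=\varphi_{g,1}$. ∎

Next we turn to conjectures, which may be arbitrary Markov chains.

**Lemma 3.** *For every conjecture and every copy there are at most five gates of that copy with the following property. Whenever the output of the copy is true, one of these gates $g$ is a true input or gives a counterexample $\varphi_g$.*

*Proof.* Give each gate $g$ the value of $\varphi_g$ at the point of the conjecture. If an input receives $1$, or the output receives $0$, choose that gate. Otherwise the values violate the equation of some gate, because a circuit with false inputs has only false gates. Choose that gate and its arguments. ∎

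### 4.4 Circuit Lemmas

A logical query may contain any number of clauses. The deterministic adversary must therefore be able to answer $1$ at no cost.

**Lemma 4.** *For large $J$ there are a circuit with $O(J^42^J)$ gates and a deterministic strategy that answers successive clauses with $0$ or $1$, with the following property. As long as at most $Q=\lfloor2^J/700\rfloor$ answers are $0$, all input clauses are answered $0$, and some assignment with true output agrees with all answers.*

*Proof.* The strategy grows a binary tree of true gates inside a fixed acyclic graph, keeping the leaves of this tree away from the queries.

*The graph.* Take a complete binary tree of height $J$, ordered by preorder. Replace each node of height $j$ by a *block* $\beta$ of $W2^j$ *slots*, and put $w(\beta)=2^j$. Let $U_\beta$ be the set of slots in the blocks $\alpha$ with $\mathrm{parent}(\beta)\le\alpha<\beta$; for the root it is empty. Then $\#U_\beta\le(J+2)\#\beta$.

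Draw arrows from each slot of $U_\beta$ to 16 independent uniform slots of $\beta$, merging parallel arrows. For $1\le a\le2w(\beta)$, the probability that some $a$-element subset of $U_\beta$ has fewer than $14a$ neighbours in $\beta$ is at most
$$\binom{(J+2)\#\beta}{a}\binom{\#\beta}{14a}\Big(\frac{14a}{\#\beta}\Big)^{16a}\le\Big(\frac{392\,\mathrm e^{15}(J+2)}{W}\Big)^a.$$
For a suitable $W=O(J)$ these bounds sum to at most $1/3$. In-degrees have mean $O(J)$ and $\#\beta=2^{O(J)}$. By a Chernoff bound, with probability at least $1/2$ all in-degrees in $\beta$ are at most some $\Delta=O(J)$.

For each block, fix arrows with both properties. There are $O(J^22^J)$ slots, each with at most $16(J+2)$ outgoing arrows.

*The circuit.* Let $\Gamma=\{1,\dots,\Delta\}\times\{1,2\}$. For an arrow $y\to v$ and $l\in\{1,2\}$, let $\mathrm{ad}(y,v,l)\in\Gamma$ consist of the position of this arrow among those entering $v$, and $l$. For $a,a'\in\Gamma$, the slot $y$ has an input $\mathrm{Inp}(y,a,a')$ and gates
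$$\begin{aligned}
\mathrm{In}(y,l,a)&=\bigvee_{y\to v}\mathrm{Out}(v,\mathrm{ad}(y,v,l),a),\\
\mathrm{Out}(y,a,a')&=\mathrm{Inp}(y,a,a')\vee\big(\mathrm{In}(y,1,a)\wedge\mathrm{In}(y,2,a')\big).
\end{aligned}$$
If $y$ has no outgoing arrows, we put $\mathrm{Out}=\mathrm{Inp}$. The auxiliary gates for these expressions also belong to $y$, which has $O(J^2)$ gates in all. The output is $\mathrm{Out}(\rho,a_0,a_0)$, for a fixed slot $\rho$ of the root block and a fixed $a_0\in\Gamma$.

*Reserving slots.* The strategy marks slots as *used*. A used slot may have one *owner*, which has an arrow to it. The *demand* of $u\in U_\beta$ is four minus the number of slots it owns in $\beta$. The *surplus* of $A\subseteq U_\beta$ is its number of unused neighbours in $\beta$ minus its total demand. We maintain that all sets of size at most $2w(\beta)$ have nonnegative surplus. Such a set is *tight* if its surplus is zero.

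Suppose $\mu\le4w(\beta)$ slots of $\beta$ are used. By expansion, a tight set has at most $\mu/10$ elements. Surplus is submodular, so the union of two tight sets is tight. Let $A^*$ be the largest tight set.

For any $u\in U_\beta$, Hall's theorem allots distinct unused neighbours to meet all demands of $A^*\cup\{u\}$. Every unused neighbour of a tight set is then allotted to a member of that set. Carrying out one allotment therefore keeps tight sets tight, and lowers other surpluses by at most one. This gives two operations that preserve the invariant:

- (O1) Give one more slot to a specified $u$ of positive demand.
- (O2) Use a specified unused slot. It gets an owner in $A^*$ if it is a neighbour of $A^*$, and no owner otherwise.

Since tight sets stay tight, at most $\mu/10$ distinct owners arise from (O2) in $\beta$.

*Processing slots.* A block $\beta$ is *full* if at least $w(\beta)$ slots in its subtree are used. It is *available* if neither it nor an ancestor is full. Initially only $\rho$ is used, and only $\rho$ is *live*. A slot $y$ is *processed* at most once, as follows.

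1. If $y$ is unused, apply (O2) if its block is available, and otherwise mark it as used without an owner. If $y$ thereby gets an unprocessed owner, process the owner.
2. If $y$ is now live, let $\beta$ be the first available block after the block of $y$. Apply (O1) until $y$ owns four slots in $\beta$. These become live. We call them the *candidates* of $y$ and split them into two pairs.

The recursion moves to earlier blocks, so it terminates. After step 1 the owner of $y$, if any, has been processed, so a slot that is not live then never becomes live. In step 2 the parent of $\beta$ is available, so the choice of $\beta$ gives $y\in U_\beta$. Operations on a block start only while it is available and use at most four slots in a row, so $\mu\le4w(\beta)$ as required.

We must show that $\beta$ exists. Process $\rho$ first. Suppose that $c$ non-recursive calls have been made, that $p$ slots have been called in total, and that $M$ slots are used. At every moment $M\le5p$ and $p\le c+M/10$. Hence $M\le10c$.

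While $10c<2^J$, the root is therefore available. An available inner block has an available child, so there is a first available leaf block $\omega$. It can only move forward. Every live slot lies strictly before $\omega$: inductively $\beta$ exists and $\beta\le\omega$, and a leaf block becomes full as soon as one of its slots is used.

*Assignments.* Give each live slot a *message* in $\Gamma^2$. The message of $\rho$ is $(a_0,a_0)$. A candidate $v$ in the $l$-th pair of $y$ has the message $(\mathrm{ad}(y,v,l),a)$, where $a$ is the $l$-th component of the message of $y$.

A *selection* picks one candidate from each pair. The *active* slots are $\rho$ and those picked by active slots. The selection defines an assignment: $\mathrm{Inp}(y,a,a')$ is true iff $y$ is active and unprocessed and has message $(a,a')$.

By backward induction on blocks, $\mathrm{Out}(y,a,a')$ is true iff $y$ is active with message $(a,a')$. Indeed, the first component of a message identifies the owner and the pair. So the disjunct for $v$ in $\mathrm{In}(y,l,a)$ is true iff $y$ is active, picks $v$ from its $l$-th pair, and has $a$ as the $l$-th component of its message.

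Thus the output is true, and a processed slot $y$ has only false inputs. All gates of $y$ are false if it is inactive. Otherwise they are determined by its message and its two picks. Processing more slots and extending the selection does not change these values.

*The strategy.* The strategy gradually fixes picks, and considers only selections that respect them. A slot is *sure* if it is reached from $\rho$ by fixed picks. It is *near* if it is sure or a candidate of a sure slot. Picks are fixed only at sure slots, and all near slots are processed before each clause arrives.

Answer $1$ if, under every selection, the clause contains a true gate of a near slot. This changes nothing and remains correct later. It never applies to an input clause.

Otherwise answer $0$. Choose a selection under which all gates of the clause at near slots are false. Process the at most two slots of the clause, and extend the selection. Slots that are not live have only false gates. For a live slot $y$ that is not sure, let $v(y)$ be the first slot on the chain of candidates from $\rho$ to $y$ that is not sure. We modify the selection.

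- If all slots $y$ of the clause have the same $v(y)$, let the owner of $v(y)$ pick the other candidate of that pair. All slots of the clause become inactive.
- Otherwise, for each live slot $y$ of the clause that is not near, choose the pick at $v(y)$ so as to leave the chain to $y$. These choices are made at distinct slots, none of which is sure or a slot of the clause. So they do not change the gates of the clause at near slots.

The clause is now false. For each of its live slots, fix the picks at the last sure slot of its chain and at the two slots picked there. This keeps the clause false under all future selections.

At most 12 slots become sure, so processing the new near slots takes at most 60 calls. Counting five initial calls, $c\le62Q+5$. Hence $10c<2^J$ for large $J$. ∎

The last lemma treats randomised queries.

**Lemma 5.** *For all $r,\ell\ge1$ there are a circuit with $O(r^2\ell^22^\ell)$ gates and a random assignment, always with true output, with the following property. A procedure that adaptively asks for the values of $r$ 2-CNFs meets a true one containing an input clause with probability at most $2r2^{-\ell}$.*

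*Proof.* Put $H=(2r+1)\ell$. Let $w_1=\dots=w_\ell=0$, and let $w_{\ell+1},\dots,w_{H+\ell}$ be independent uniform bits. For each *level* $0\le j\le H$, and for $a\in\{0,1\}^\ell$, $1\le i\le j+\ell$ and $b\in\{0,1\}$, the gate $G(j,a,i,b)$ is to express
$$w_{j+1}\cdots w_{j+\ell}=a\quad\text{and}\quad w_i=b.$$
The gates of level $H$ are inputs and are assigned accordingly. For $j<H$ and $a=a_1a'$, with $a_1$ a bit, the required value is computed by
$$G(j,a,i,b)=\bigvee_{c\in\{0,1\}}\big(G(j+1,a'c,j+1,a_1)\wedge G(j+1,a'c,i,b)\big).$$
The output $G(0,0^\ell,1,0)$ is always true.

We run the procedure on guessed answers, which depend only on a revealed prefix $w_1\cdots w_\sigma$. Initially $\sigma=\ell$. Given a 2-CNF, guess $1$ if it has no clauses. Guess $0$ if some clause contains only gates of level at least $\sigma$. Otherwise reveal $\ell$ more bits. This determines all gates whose level is below the old $\sigma$. Substitute their values and repeat.

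Each repetition removes or shortens every clause. So a query reveals at most $2\ell$ bits, and $\sigma\le H$ throughout. In particular, a 2-CNF with an input clause is guessed to be $0$.

A guess $1$ is always right. Given the revealed prefix, a gate of level at least $\sigma$ is true with probability at most $2^{-\ell}$. So a guess $0$ is wrong with probability at most $2\cdot2^{-\ell}$. If no guess is wrong, this run is the real one. ∎

## 5 Examples

We give two examples that show the roles of negation and of shared subformulas.

*Example 1 (Negation).* For Markov chains with $n=\lceil C\log^2m\rceil$ and $k=\lceil C\log m\rceil$, the two theorems give the following bounds.

| Language and learner | Lower bound | Upper bound |
|---|---|---|
| $\mathcal L$, deterministic | $\Omega(m/\log^4m)$ | $O(m\log^3m)$ |
| $\mathcal L$, randomised | $\Omega(m^{1/3}/\log m)$ | $O(\sqrt m\log^{7/2}m)$ |
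| $\mathcal L$ with $\neg$, deterministic | | $O(\log^5m)$ |

The lower bounds do not measure the cost of reading large labels, since one transition query returns a whole label. They measure the cost of locating the secret leaves. The chain in Theorem 2(2) has only $O(Q)$ states. Although its quotient has polylogarithmic size, learning it is thus no cheaper, up to a constant factor, than inspecting all of its states.

*Example 2 (Counterexamples without sharing).* Suppose a counterexample has bounded arities and $M$ nodes when written as a tree. Call a node bad if its formula occurs in a faulty pair; $n$ queries test this. Following Shapiro [16], test a node that splits the remaining tree in constant proportions. Keep its subtree if the node is bad, and discard the subtree otherwise. After $O(\log M)$ tests we have a bad node without bad children, and Lemma 1 gives a splitter.

For the Mealy logic of [5] we have $M\le m$, so a logarithmic dependence on $m$ is possible there without negation. It also follows that sharing is essential in Theorem 2.

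## 6 Conclusions

Two logics that separate the same states can differ exponentially in the cost of learning. For Markov chains without negation, over infinitely many propositional variables, the linear dependence of $L^{co}$ on counterexample size is optimal among deterministic learners up to a polylogarithmic factor. Randomisation provably lowers its exponent. This gives a quantitative reason for the concern in [5] that teachers should supply good counterexamples.

Several questions remain. The best exponent of $m$ for randomised learners lies between $1/3$ and $1/2$, and we have not determined it. Our chains have logarithmic branching, so they do not settle the role of $k$ in the term $kmn$. Finally, the number of variables they use grows with $m$, and we claim no lower bound for a fixed finite set of variables.

## References

1. Aldous, D.: Minimization algorithms and random walk on the $d$-cube. Annals of Probability **11**(2) (1983) 403–413
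2. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation **75**(2) (1987) 87–106
3. Angluin, D.: Negative results for equivalence queries. Machine Learning **5** (1990) 121–150
4. Balcázar, J.L., Díaz, J., Gavaldà, R., Watanabe, O.: Algorithms for learning finite automata from queries: A unified view. In: Advances in Algorithms, Languages, and Complexity. Kluwer (1997)
5. Barlocco, S., Kupke, C.: Angluin learning via logic. In: LFCS 2018. Springer (2018)
6. Barlocco, S., Kupke, C., Rot, J.: Coalgebra learning via duality. In: FoSSaCS 2019. arXiv:1902.05762
7. Chan, S.M.: Just a pebble game. In: IEEE Conference on Computational Complexity (2013)
8. Desharnais, J., Edalat, A., Panangaden, P.: Bisimulation for labelled Markov processes. Information and Computation **179**(2) (2002) 163–193
9. Erdős, P., Graham, R.L., Szemerédi, E.: On sparse graphs with dense long paths. Computers & Mathematics with Applications **1** (1975) 365–369
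10. Feldman, P., Friedman, J., Pippenger, N.: Wide-sense nonblocking networks. SIAM Journal on Discrete Mathematics **1**(2) (1988) 158–173
11. Friedman, J., Pippenger, N.: Expanding graphs contain all small trees. Combinatorica **7** (1987) 71–76
12. van Heerdt, G., Sammartino, M., Silva, A.: Optimizing automata learning via monads. arXiv:1704.08055 (2017)
13. Kruger, L., Garhewal, B., Vaandrager, F.: Lower bounds for active automata learning. In: ICGI 2023
14. Paul, W.J., Tarjan, R.E., Celoni, J.R.: Space bounds for a game on graphs. Mathematical Systems Theory **10** (1977) 239–251
15. Rivest, R.L., Schapire, R.E.: Inference of finite automata using homing sequences. Information and Computation **103**(2) (1993) 299–347
16. Shapiro, E.Y.: Algorithmic Program Debugging. MIT Press (1983)
17. Tappler, M., Aichernig, B.K., Bacci, G., Eichlseder, M., Larsen, K.G.: $L^*$-based learning of Markov decision processes. arXiv:1906.12239 (2019)
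18. Vaandrager, F., Garhewal, B., Rot, J., Wißmann, T.: A new approach for active automata learning based on apartness. In: TACAS 2022. arXiv:2107.05419
19. Wißmann, T.: Formalized run-time analysis of active learning – coalgebraically in Agda. arXiv:2602.16427 (2026)
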